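# Off-Policy Feedback from a Drifting Behavior Policy: The Price of Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with off-policy feedback, the learner sees only the actions and rewards of a behavior policy. For an unknown but fixed behavior policy, Gabbianelli, Papini and Neu (2022) proved regret $\widetilde O(C\sqrt n)$ against every comparator with coverage ratio $C$. We determine how far this guarantee extends when the behavior probabilities may change by a factor $e^{\pm\varepsilon}$ per round. Up to logarithms, the minimax regret is $\min\{n,\sqrt{Cn}+\varepsilon Cn\}$. Their rate therefore survives exactly up to $\varepsilon=n^{-1/2}$, the drift of a standard no-regret learner, and at that drift its linear dependence on $C$ is optimal. Deterministic comparators follow a different law. If the behavior sequence is chosen in advance and $\varepsilon=n^{-1/2}$, their minimax regret grows as $C^{2/3}\sqrt n$ until $C$ reaches $\sqrt n$, and then jumps from $n^{5/6}$ to $n$.

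## 1 Introduction

A system that produces logged data is often still being trained, so its action probabilities are both unknown and moving. When the rewards also change over time, an action can look good merely because it was sampled a little more often while it was doing well. We ask how much regret this confounding forces on a learner that cannot collect its own data.

We work in the model of Gabbianelli, Papini and Neu (2022), where an adversary chooses the rewards and the learner observes only the behavior policy. For a fixed unknown behavior policy, they bound the regret after $n$ rounds by $O(C\sqrt{n\log(Kn)})$. Here $K$ is the number of actions and $C$ is the coverage ratio of the comparator. They ask whether $C$ can be replaced by $\sqrt C$ for all comparators at once. One may also ask whether the behavior policy has to be fixed. We show that each improvement is possible up to logarithms, and we determine the trade-off between them.

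Our main contribution is a set of lower bounds for every drift rate $\varepsilon$, with algorithms that match them up to logarithmic factors. The most natural rate is $\varepsilon=n^{-1/2}$, which is how fast exponential weights moves under its usual tuning. At this rate the minimax regret is as follows, with logarithms ignored in both the entries and the thresholds.

| Behavior policy | Comparators | $C\ll\sqrt n$ | $\sqrt n\ll C\le n$ |
|---|---|---|---|
| fixed, or revealed to the learner | all | $\sqrt{Cn}$ | $\sqrt{Cn}$ |
| unknown, drifting, chosen in advance | deterministic | $C^{2/3}\sqrt n$ | $n$ |
| unknown, drifting | all | $C\sqrt n$ | $n$ |

For example, an action sampled with probability at least $n^{-0.49}$ can be competed with at regret below $n^{5/6}$. At probability $n^{-0.51}$ the regret is linear, although the action is still observed about $n^{0.49}$ times.

The closest online results concern unknown feedback graphs. Cohen, Hazan and Koren (2016) showed that hidden graphs correlated with the losses can make learning impossible. Our lower bounds use the same kind of confounding, but must hide it inside a slowly varying sequence. Esposito et al. (2022) obtained square-root rates when the unknown observation probabilities are fixed. Kocák, Neu and Valko (2016) allowed a changing probability that is common to all actions. Within off-policy learning, Bacchiocchi et al. (2024) extended the model to Markov decision processes with a fixed behavior policy. Square-root dependence on coverage is known for offline stochastic problems with a known behavior policy (Gabbianelli, Neu and Papini, 2024; Ryu et al., 2025). We know of no earlier minimax rate for adversarial rewards and an unknown drifting behavior policy.

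A second related line is the estimation of a mean from missing data, with time as the covariate. Robins et al. (2009, 2017) identified a second-order rate $n^{-2s/(2s+1)}$, where $s$ is the combined smoothness of the propensity and the outcome. Our exponent $2/3$ comes from the same mechanism with $s=1$, and our second estimator owes its idea to their higher-order corrections. They take fixed smoothness classes and propensities bounded away from zero. In that regime this term is dominated by $n^{-1/2}$ when $s=1$, and there is no jump. To prove the jump we use moment matching (Lepski, Nemirovski and Spokoiny, 1999), with Chebyshev nodes and a reweighting by $1/x$ in the manner of Wu and Yang (2019).

**Notation.** We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants, $e_a$ for the point mass at action $a$, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. Throughout, $n\ge4$, $K\ge2$, $0<\varepsilon\le1$, and
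$$L=\lceil\log_2(Kn)\rceil,\qquad D=\lceil\ln n\rceil .$$

## 2 Preliminaries

There are $K$ actions. Round $t=1,\dots,n$ proceeds as follows.

1. The environment chooses rewards $r_t\in[0,1]^K$ and a behavior distribution $p_t$.
2. The learner chooses a distribution $\pi_t$ and draws $A_t\sim\pi_t$.
3. Independently, $A^B_t\sim p_t$ is drawn.
4. The learner earns $r_t(A_t)$ and observes only $A_t^B$ and $r_t(A_t^B)$.

Let $\mathcal F_t$ be generated by the environment's private randomness and all actions up to round $t$. Then $r_t,p_t,\pi_t$ are $\mathcal F_{t-1}$-measurable. We call the behavior, or the rewards, *oblivious* if the corresponding sequence is $\mathcal F_0$-measurable. The environment is *$\varepsilon$-drifting* if always
$$e^{-\varepsilon}p_t(a)\le p_{t+1}(a)\le e^{\varepsilon}p_t(a)\qquad\text{for all }t,a.$$
Exponential weights with learning rate $\varepsilon$, run on any payoff vectors in $[0,1]^K$, satisfies this condition.

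Let $C_a\in[1,\infty]$ be the smallest constant such that $p_t(a)\ge1/C_a$ for all rounds and all realizations. The regret and the coverage ratio of a fixed comparator $\pi^*$ are
$$\mathcal R(\pi^*)=\sum_{t=1}^n\langle\pi^*-\pi_t,r_t\rangle,\qquad C(\pi^*)=\sum_a\pi^*(a)\,C_a .$$
For constant $p_t$ these are the definitions of Gabbianelli, Papini and Neu (2022).

We write $X_t(a)=\mathbb 1\{A_t^B=a\}$. For the analysis, we continue the game after round $n$ with $p_t=p_n$ and $r_t=0$.

## 3 Algorithm and main results

Both upper bounds use one algorithm with different importance weights. It has levels $j=0,\dots,J$, and level $j$ serves the actions with $C_a\le2^j$. Level $j$ has an integer block length $B_j=2^jB_0\le n$, so $J+1\le L$. It estimates rewards by
$$\widetilde r_{t,j}(a)=r_t(a)\,X_t(a)\,W_{t,j}(a),$$
where the weight $W_{t,j}(a)$ is known by the end of round $t+B_j$. For some numbers $b_j\ge0$ and $1\le v_0\le\dots\le v_J$, we require the following for all $a$, $t$ and $s$:

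- **(W1)** $p_t(a)\,\mathbb E[W_{t,j}(a)\mid\mathcal F_t]\le1$.
- **(W2)** $p_t(a)\,\mathbb E[W_{t,j}(a)\mid\mathcal F_t]\ge1-b_j$ whenever $C_a\le2^j$.
- **(W3)** $\mathbb E\big[\big(\sum_{t=s+1}^{s+B_j}X_t(a)|W_{t,j}(a)|\big)^2\bigm|\mathcal F_s\big]\le v_jB_j^2$.

Condition (W1) is pessimism, and it must hold however poorly the action is covered.

> **Algorithm 1.** Level $j$ splits the rounds into $T_j=\lceil n/B_j\rceil$ consecutive blocks of length $B_j$, the last possibly shorter. Set $\eta_j=1/(2LB_j\sqrt{v_jT_j})$ and $w_{1,j}(a)=w_{2,j}(a)=\eta_j/K$.
>
> **In round $t$,** let $\pi_{t,-1}$ be uniform and $g_{t,-1}=0$. For $j=0,\dots,J$, with $k$ the index of the current level-$j$ block, define
> $$q_{t,j}(a)=\frac{w_{k,j}(a)}{1+\sum_{a'}w_{k,j}(a')},$$
> $$\pi_{t,j}=\pi_{t,j-1}+\sum_aq_{t,j}(a)(e_a-\pi_{t,j-1}),\qquad g_{t,j}=g_{t,j-1}+\sum_aq_{t,j}(a)(\widetilde r_{t,j}(a)-g_{t,j-1}).$$
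> Play $\pi_t=\pi_{t,J}$. The estimated gains $g_{t,j}$ are evaluated once their weights are known.
>
> **When block $k+1$ of level $j$ ends,** set
> $$y_{k,j}(a)=\eta_j\sum_{t\in\text{block }k}(\widetilde r_{t,j}(a)-g_{t,j-1}),\qquad w_{k+2,j}(a)=w_{k,j}(a)\,\frac{1+y_{k,j}(a)+y_{k,j}(a)^2}{1+1/(2T_j)} .$$

If no level fits in the horizon, the learner plays arbitrarily. Each level is a variant of Prod (Cesa-Bianchi, Mansour and Stoltz, 2007) that treats the level below as a benchmark, as in Sani, Neu and Lazaric (2014). The quadratic term follows Catoni (2012), and the alternation of blocks follows Weinberger and Ordentlich (2002).

### 3.1 Arbitrary comparators

Our first weight is the time until the behavior policy repeats the action. Take all levels with $B_j=2^jL\le n$, set $v_j=4$, and let
$$W_{t,j}(a)=e^{-\varepsilon B_j}\min\big\{B_j,\ \inf\{i\ge1:X_{t+i}(a)=1\}\big\}.\tag{1}$$
This is geometric resampling (Neu and Bartók, 2016), with future rounds in place of fresh samples. Kulkarni et al. (2026) also resample from future rounds, in a setting where the changing policies are the learner's own and hence known.

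**Theorem 1.**

*(a) With the weights (1), in every $\varepsilon$-drifting environment and for every $\pi^*$,*
$$\mathbb E\,\mathcal R(\pi^*)\lesssim L^{5/2}\sqrt{C(\pi^*)\,n}+L\,\varepsilon\,C(\pi^*)\,n .$$

*(b) Let $K\ge3$ and $4\le C\le n$. For every learner there are an $\varepsilon$-drifting environment with oblivious behavior and a comparator with $C(\pi^*)\le C$ such that*
$$\mathbb E\,\mathcal R(\pi^*)\gtrsim\min\big\{n,\ \sqrt{Cn}+\varepsilon Cn/D^2\big\}.$$

All our lower bounds allow the learner to know $\varepsilon$ and $C$. With the parameter $\varepsilon=n^{-1/2}$, the algorithm has regret $\widetilde O(C(\pi^*)\sqrt n)$ under any drift up to that rate. By part (b), neither the power of $C$ nor the tolerated drift can be improved by a polynomial factor. For a fixed behavior policy, the choice $\varepsilon=1/n$ gives $\widetilde O(\sqrt{C(\pi^*)n})$ for all comparators.

### 3.2 Deterministic comparators

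For a single action, the bias of the waiting time can be reduced by correcting it with observations made very soon after round $t$. These corrections are noisy, so we keep only products of corrections whose total resolution is small.

Take all levels with $B_j=2^{j+1}L^3\le n$ and $\varepsilon2^j\le1/(64L^5)$. Fix $t,a,j$, and put $c=2^j$ and $M=cL^2$. Let $m=m_j$ be the largest integer with
$$2^m\le\min\big\{c,\ \max\{1,(\varepsilon^2cn)^{1/3}\}\big\}.$$
Split the rounds $t+1,\dots,t+B_j$ into $2L$ residue classes modulo $2L$, each of size $M$. For $l=1,\dots,L$, define:

- $G_l$, the index within class $2l-1$ of the first occurrence of $a$, capped at $c$;
- $\widehat p_{l,i}$, the frequency of $a$ in the first $2^{-i}M$ rounds of class $2l$, for $0\le i\le m$.

Form the polynomials
$$P_l(z)=\widehat p_{l,0}+\sum_{i=1}^m(\widehat p_{l,i}-\widehat p_{l,i-1})z^i,\qquad F(z)=\sum_{l=1}^LG_l\prod_{k<l}\big(1-G_kP_k(z)\big).$$
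Writing $F_i$ for the coefficient of $z^i$ in $F$, set
$$W_{t,j}(a)=\frac{F_0+\dots+F_m}{1+\beta_j},\qquad\beta_j=128L^6\varepsilon c\,2^{-m}+\frac1n,\qquad v_j=3000L^32^m.\tag{2}$$

**Theorem 2.** *Let $\Psi(C)=\sqrt{Cn}+(\varepsilon C^2n^2)^{1/3}+\varepsilon n$.*

*(a) With the weights (2), in every $\varepsilon$-drifting environment with oblivious behavior,*
$$\mathbb E\,\mathcal R(e_a)\lesssim L^6\,\Psi(C_a)\qquad\text{for every action with }\ \varepsilon C_a\le\frac1{128L^5}.$$

*(b) Let $K\ge3$ and $4\le C\le n$. For every learner there are an $\varepsilon$-drifting environment with oblivious behavior and oblivious rewards, and an action with $C_a\le C$, such that*
$$\mathbb E\,\mathcal R(e_a)\gtrsim\min\{n,\Psi(C)\}.$$

*(c) If in addition $\varepsilon C\ge200D^2$, the conclusion of (b) improves to $\mathbb E\,\mathcal R(e_a)\ge n/200$.*

The transition is governed by $\varepsilon C$, the drift that can accumulate between two observations of the action. It also explains why mixtures are harder than single actions. A comparator with coverage ratio $C$ can put mass about $\varepsilon C$ on an action just beyond the transition, which costs about $\varepsilon Cn$.

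## 4 Analysis

We prove Theorem 1 here, and obtain Theorem 2(c) from the same construction. The rest of Theorem 2 is proved in Appendix B. We begin with the guarantee of Algorithm 1, whose proof is in Appendix A.1.

**Lemma 3.** *Under (W1)–(W3), every level $j$ and every action with $C_a\le2^j$ satisfy*
$$\mathbb E\,\mathcal R(e_a)\lesssim nb_j+L\log(Knv_j)\sqrt{v_jB_jn}.$$

If $p_t$ is revealed, the weights $\min\{2^j,1/p_t(a)\}$ satisfy these conditions with $B_j=2^j$, $b_j=0$ and $v_j=2$. This gives regret $\widetilde O(\sqrt{Cn})$ under any drift. The extra terms in our theorems are thus the cost of not knowing $p_t$.

The next lemma controls waiting times. We fix an action and drop it from the notation. An action with $p_t=0$ is never observed and satisfies (W1)–(W3) trivially, so we assume $p_t>0$.

**Lemma 4.** *Let $t<t_1<\dots<t_H$, and let $G$ be the first $k$ with $X_{t_k}=1$, capped at $H$. Suppose $0<p_-\le p_{t_k}\le p_+$ for all $k$, where $p_\pm$ are $\mathcal F_t$-measurable. Then, conditionally on $\mathcal F_t$,*
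$$\frac{1-e^{-Hp_-}}{p_+}\le\mathbb EG\le\frac1{p_-},\qquad\mathbb EG^2\le\frac{2\,\mathbb EG}{p_-}.$$

*Proof.* The event $\{G\ge k\}$ is determined before round $t_k$. Hence
$$\mathbb E\sum_{k\le G}p_{t_k}=\mathbb E\sum_{k\le G}X_{t_k}=\mathbb P(X_{t_k}=1\text{ for some }k)\in[1-e^{-Hp_-},1].$$
This gives the first claim. Applied from round $t_k$ on, it also gives $\mathbb E[G-k+1\mid G\ge k]\le1/p_-$. The second claim now follows from $G^2\le2\sum_k\mathbb 1\{G\ge k\}(G-k+1)$. ∎

**The proof of Theorem 1(a).** Apply Lemma 4 with $H=B_j$, $p_+=e^{\varepsilon B_j}p_t$ and $p_-=\max\{e^{-\varepsilon B_j}p_t,\,1/C_a\}$. This gives (W1). If $C_a\le2^j$, it also gives
$$p_t\,\mathbb E[W_{t,j}\mid\mathcal F_t]\ge e^{-2\varepsilon B_j}(1-e^{-L})\ge1-2\varepsilon B_j-1/n,$$
which is (W2). The waiting intervals that follow distinct occurrences of $a$ are disjoint. So the sum in (W3) is at most $2B_j$, and $v_j=4$ is valid.

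Choose $j$ with $C_a\le2^j<2C_a$. If $2^jL\le n$, Lemma 3 gives the claim for $e_a$. Otherwise the claimed bound is at least $n$. Averaging over $a\sim\pi^*$ and using the concavity of the square root gives the claim for $\pi^*$. ∎

The lower bound rests on the following lemma. It hides a constant advantage in an action that is sampled at a rate only slightly below $\varepsilon$.

**Lemma 5.** *Suppose $\bar C:=200D^2/\varepsilon\le n$, and fix any learner.*

*(i) For each $f\in[1/n,1]$, there are an $\varepsilon$-drifting environment with oblivious behavior and a comparator with $C(\pi^*)\le2+f\bar C$ such that $\mathbb E\,\mathcal R(\pi^*)\ge fn/150$.*

*(ii) There are an $\varepsilon$-drifting environment with oblivious behavior and rewards, and an action with $C_a\le\bar C$, such that $\mathbb E\,\mathcal R(e_a)\ge n/200$.*

*Proof.* We build two environments, indexed by $\sigma\in\{+1,-1\}$. Actions other than 1 and 2 have probability zero and reward zero.

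*Step 1: a prior.* For $k=0,\dots,2D-1$, let
$$u_k=\sin^2\frac{\pi k}{2D},\qquad\lambda_k=1+(D^2-1)u_k,\qquad Z=\sum_k\frac1{\lambda_k}.$$
Let $I$ take the value $k$ with probability $1/(Z\lambda_k)$, and put $\xi=(-1)^I$. With $\rho=(D-1)/(D+1)$, the Poisson kernel identity reads
$$\frac{D}{1+(D^2-1)\sin^2(\phi/2)}=\sum_{m\in\mathbb Z}\rho^{|m|}e^{\mathrm im\phi}.$$
Summing over $\phi=\pi k/D$, first without and then with the signs $(-1)^k$, gives
$$Z=2\,\frac{1+\rho^{2D}}{1-\rho^{2D}},\qquad\sum_k\frac{(-1)^k}{\lambda_k}=\frac{4\rho^D}{1-\rho^{2D}}.$$
The quantity $\rho^D$ increases with $D$ and equals $1/9$ at $D=2$. Therefore
$$Z\ge2,\qquad\mathbb E\lambda_I=\frac{2D}{Z}\le D,\qquad\mathbb E\xi=\frac{2\rho^D}{1+\rho^{2D}}\ge\frac15.\tag{3}$$

*Step 2: the behavior.* Let $h=\lceil D/\varepsilon\rceil$ and $\zeta=hD/\bar C$, so that $\zeta\le1/100$ and $3h\le n$. Cut time into $\lfloor n/(3h)\rfloor$ windows of length $3h$, and draw an independent copy of $I$ for each. At position $i$ of a window, set
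$$p_t(2)=\frac{1-u_I+u_ID^{2\tau_i}}{\bar C},\qquad\tau_i=\frac{\min\{i,\,h,\,3h-i\}}h .$$
In the leftover rounds set $p_t(2)=1/\bar C$. Action 1 receives the remaining probability.

Each round changes $\ln p_t(2)$ by at most $2\ln D/h\le\varepsilon$. Since $p_t(2)\le D^2/\bar C\le1/2$, the change in $\ln p_t(1)$ is no larger. Thus the behavior is oblivious and $\varepsilon$-drifting, with $C_1\le2$ and $C_2\le\bar C$.

Call the positions $h<i\le2h$ the *plateau*. On the plateau, $p_t(2)=\lambda_I/\bar C$. At least $n/6$ rounds lie on plateaus.

*Step 3: the rewards.* A plateau round is *live* if the behavior policy has not yet played action 2 in the current window. For (i), set $r_t(2)=(1+\sigma\xi)/2$ in live rounds. For (ii), use this reward on the whole plateau. All other rewards of actions 1 and 2 equal $1/2$.

*Step 4: the two environments are indistinguishable.* In both versions, a window reveals at most the pattern $x\in\{0,1\}^{3h}$ of plays of action 2 and, if $x$ has a one on the plateau, the sign $\sigma\xi$. Let $Q_k$ be the law of $x$ given $I=k$. The total variation distance between the two laws of this information is
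$$\sum_{x\text{ with a one on the plateau}}\Big|\sum_k\frac{(-1)^k}{Z\lambda_k}Q_k(x)\Big|\ \le\ \frac1{Z\bar C}\sum_{s\in\text{plateau}}\ \sum_{x_{-s}}\Big|\sum_k(-1)^kQ_k(x_{-s})\Big|.\tag{4}$$
Here $x_{-s}$ is the pattern without coordinate $s$. The inequality holds because the factor $Q_k(x_s=1)=\lambda_k/\bar C$ cancels the factor $1/\lambda_k$ in the prior.

We can sample from $Q_k$ as follows. Mark each position $i$ independently with probability $\kappa_i=(D^{2\tau_i}-1)/\bar C$. Draw $x_i$ with mean $u_k$ if $i$ is marked, and with mean $1/(\bar C(1-\kappa_i))$ otherwise. The law of the marks does not depend on $k$.

Given a marked set of size less than $D$, the probability of any pattern is a polynomial in $u_k$ of degree less than $D$. It is therefore a linear combination of the sequences $e^{\mathrm im\pi k/D}$ with $|m|<D$, each of which is orthogonal to $(-1)^k$. Such marked sets contribute nothing to (4).

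At least $D$ positions are marked with probability at most $(\sum_i\kappa_i)^D/D!\le(3e\zeta)^D$. Hence (4) is at most
$$\frac{2Dh}{Z\bar C}(3e\zeta)^D\le\zeta(3e\zeta)^D\le\frac{e^{-2D}}{100}.$$
Summing over the independent windows, the laws of all observations in the two environments are within total variation distance $1/(100n)$.

*Step 5: the regret.* Compare the learner with $(1-f)e_1+fe_2$ when $\sigma=+1$, and with $e_1$ when $\sigma=-1$. Rounds off the plateaus contribute nonnegative regret.

Fix a plateau round $t$. By (3), it fails to be live with probability at most $2h\,\mathbb E\lambda_I/\bar C\le1/50$. Therefore
$$\mu_t:=\mathbb E[\xi\,\mathbb 1\{t\text{ is live}\}]\ge0.18 .$$
Given that $t$ is live, every observation so far in its window is action 1 with reward $1/2$. So $A_t$ is conditionally independent of the current $\xi$. Let $\alpha_t^\sigma=\mathbb P_\sigma(A_t=2\mid t\text{ is live})$. This is an expectation over the earlier windows only, so Step 4 gives $|\alpha_t^+-\alpha_t^-|\le1/(100n)$.

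In version (i), the learner's expected reward in round $t$ is at most $(1+\sigma\mu_t\alpha_t^\sigma)/2$. The two comparators earn $(1+f\mu_t)/2$ and $1/2$. The two expected regrets in this round thus sum to at least
$$\tfrac12\mu_t(f-\alpha_t^++\alpha_t^-)\ge0.08f .$$
Summing over at least $n/6$ rounds and taking the worse environment proves (i).

In version (ii), take $f=1$. The same calculation applies on the event that $t$ is live. The complementary event has probability at most $1/50$, and on it the regret of the round is at least $-1/2$ in each environment. The sum is therefore at least $0.06$ per plateau round, which proves (ii). ∎

**The proof of Theorems 1(b) and 2(c).** Theorem 2(c) is Lemma 5(ii). For Theorem 1(b), a standard argument with a fixed behavior policy gives the lower bound $\sqrt{Cn}/32$ (Appendix A.2).

If $\bar C>n$, then $\varepsilon Cn/D^2<200C\le200\sqrt{Cn}$, so this bound suffices. Otherwise, apply Lemma 5(i) with $f=\min\{1,C/(2\bar C)\}\ge1/n$. The comparator has coverage ratio at most $2+C/2\le C$, and $fn=\min\{n,\varepsilon Cn/(400D^2)\}$. The larger of the two lower bounds gives the claim. ∎

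## 5 Conclusion

The linear dependence on coverage in the bound of Gabbianelli, Papini and Neu can be improved when the behavior policy is fixed. It is optimal up to logarithms for any method that tolerates a behavior policy moving at the speed of exponential weights. Against single actions and oblivious behavior, the right exponent is $2/3$, until the drift between consecutive observations reaches constant order.

Several questions remain. We have not optimized the logarithms, and Theorem 2 does not describe the polylogarithmic window around $\varepsilon C=1$. Both algorithms need an upper bound on $\varepsilon$. Theorem 2(a) allows adaptive rewards but needs oblivious behavior. For adaptive behavior, we only know that the rate for single actions lies between those of Theorems 2 and 1. Finally, Theorem 1(b) uses rewards that react to past behavior actions, as the original model permits. We do not know whether mixtures are easier to compete with under oblivious rewards.

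## A Omitted details from the proof of Theorem 1

### A.1 The proof of Lemma 3

Let $V_j=\mathbb E\sum_tg_{t,j}$. The coefficients $q_{t,j}$ are known before round $t$. By (W1) and induction on $j$, we have $\mathbb E[g_{t,j}\mid\mathcal F_{t-1}]\le\langle\pi_{t,j},r_t\rangle$. The learner's expected total reward is therefore at least $V_J$.

Fix a level $j$ and drop it from $\eta,T,w,y$. Let $\mathbb E_k$ condition on the history before block $k$, which determines $w_k$. Unrolling the recursion gives
$$|g_{t,j-1}|\le\sum_{i<j}\sum_aq_{t,i}(a)\,|\widetilde r_{t,i}(a)|.$$
On a level-$i$ block, $q_{t,i}$ is constant, is known at the start, and sums to at most one. By (W3) and Minkowski's inequality, the sum of the level-$i$ terms over that block has conditional $L^2$ norm at most $\sqrt{v_i}B_i$. A level-$j$ block consists of at most $B_j/B_i$ such blocks. Hence
$$\mathbb E_k\,y_k(a)^2\le\eta^2(j+1)^2v_jB_j^2\le s:=\frac1{4T},\qquad\text{and so}\qquad|\mathbb E_k\,y_k(a)|\le\frac12 .$$
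Let $U_k(a)=w_{k+2}(a)/w_k(a)$. These two bounds, together with the inequality $\ln(1+y+y^2)\ge y-y^2$ for all real $y$, imply
$$\mathbb E_kU_k(a)\le\frac{1+\mathbb E_ky_k(a)+s}{1+2s}\le1+\mathbb E_ky_k(a),\qquad\mathbb E_k\ln U_k(a)\ge\mathbb E_ky_k(a)-3s .$$

Put $\Phi_k=1+\sum_aw_k(a)$. Using $\ln(1+x)\le x$,
$$\mathbb E_k\ln\frac{\Phi_{k+2}}{\Phi_k}\le\sum_a\frac{w_k(a)}{\Phi_k}\,\mathbb E_ky_k(a)=\eta\,\mathbb E_k\sum_{t\in\text{block }k}(g_{t,j}-g_{t,j-1}).$$
Since $\Phi_1=\Phi_2=1+\eta$, summing over $k$ gives
$$\eta(V_j-V_{j-1})\ge\mathbb E\ln(\Phi_{T+1}\Phi_{T+2})-2\eta .$$
The bound $\Phi_k\ge1$ yields $V_j\ge V_{j-1}-2$ at every level, so $V_J\ge V_j-2L$. The bound $\Phi_k\ge w_k(a)$ yields
$$V_j\ge\mathbb E\sum_t\widetilde r_{t,j}(a)-2-\frac{2\ln(K/\eta)+1}{\eta}.$$
By (W2), the first term on the right is at least $\mathbb E\sum_tr_t(a)-nb_j$. The lemma follows because $1/\eta\le3L\sqrt{v_jB_jn}$. ∎

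### A.2 The lower bound without drift

Name three actions $0,+1,-1$, and give all others probability zero and reward zero. Let $p_t(\pm1)=2/C$ and $p_t(0)=1-4/C$. In environment $\sigma\in\{\pm1\}$, set $r_t(0)=0$. For $s=\pm1$, draw the rewards $r_t(s)$ in advance as independent Bernoulli variables with mean $1/2+\sigma s\gamma$, where $\gamma=\sqrt{C/n}/16$.

The relative entropy between the two observation laws is at most $n\cdot(4/C)\cdot17\gamma^2\le1/2$. By Pinsker's inequality,
$$\mathbb P_+(A_t\ne+1)+\mathbb P_-(A_t\ne-1)\ge\tfrac12\qquad\text{for every }t.\tag{5}$$
In environment $\sigma$, every other action is worse than action $\sigma$ by at least $2\gamma$ in expectation. So one of the environments has $\mathbb E\,\mathcal R(e_\sigma)\ge\gamma n/2=\sqrt{Cn}/32$. ∎

## B The proof of Theorem 2

### B.1 The lower bound in part (b)

If $\varepsilon^2Cn<1$, then $\Psi(C)\le3\sqrt{Cn}$ and Appendix A.2 suffices. Otherwise, let
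$$x=\min\Big\{\frac1\varepsilon,\ \frac14\Big(\frac{C^2}{\varepsilon^2n}\Big)^{1/3}\Big\},\qquad h=\max\{1,\lfloor x\rfloor\},\qquad\alpha=\frac{\varepsilon h}4\le\frac14 .$$
Since $x\le C/4$, the length $\ell=2h-1$ is at most $n$. Cut time into $\lfloor n/\ell\rfloor$ windows of length $\ell$, and draw an independent uniform sign $\xi$ for each. At position $i$ of a window, put $\tau_t=\min\{i,2h-i\}/h$. In the leftover rounds put $\tau_t=0$ and $\xi=1$. Then $\sum_t\tau_t=h\lfloor n/\ell\rfloor\ge n/4$.

Use the actions of Appendix A.2, again with $p_t(0)=1-4/C$ and $r_t(0)=0$. In environment $\sigma$, for $s=\pm1$, set
$$p_t(s)=\frac2C(1-\sigma s\xi\alpha\tau_t),\qquad r_t(s)=\frac{1+Y_t(s)}2,\qquad\mathbb E[Y_t(s)\mid\xi]=\frac{\xi}{2(1-\sigma s\xi\alpha\tau_t)} .$$
The variables $Y_t(s)\in\{\pm1\}$ are drawn in advance, independently given the signs $\xi$. Both actions $\pm1$ have $C_s\le C$. Each round changes $\xi\alpha\tau_t$ by at most $2\alpha/h$, and hence changes $\ln p_t(s)$ by at most $8\alpha/(3h)\le\varepsilon$.

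For either value of $\xi$, the mean reward of action $\sigma$ exceeds that of action $-\sigma$ by
$$\frac\xi4\Big(\frac1{1-\xi\alpha\tau_t}-\frac1{1+\xi\alpha\tau_t}\Big)\ge\frac{\alpha\tau_t}2 .$$
It exceeds that of action $0$ by at least $1/6\ge\alpha\tau_t/2$. Therefore
$$\mathbb E_\sigma\mathcal R(e_\sigma)\ge\frac\alpha2\sum_t\tau_t\,\mathbb P_\sigma(A_t\ne\sigma).\tag{6}$$

Call round $t$ a *hit* if $A_t^B\ne0$. Hits occur independently with probability $4/C$, whatever $\sigma$ and $\xi$ are. Given $\xi$ and a hit, the observed pair $(s,y)\in\{\pm1\}^2$ has probability
$$\tfrac14\big(1+\xi(y/2-\sigma s\alpha\tau_t)\big)\ge\tfrac1{16}.$$
Averaged over $\xi$, this distribution is uniform. A window with at most one hit therefore carries no information about $\sigma$, and neither do the leftover rounds.

Given $\xi$, changing $\sigma$ changes each of the four probabilities by at most $\alpha/2$. The $\chi^2$ divergence per hit is thus at most $16\alpha^2$. By convexity of relative entropy, a window with $k\ge2$ hits contributes at most $16\alpha^2k\le16\alpha^2k(k-1)$. The relative entropy between the two observation laws is consequently at most
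$$\frac n\ell\cdot16\alpha^2\cdot\ell(\ell-1)\frac{16}{C^2}=\frac{32\,\varepsilon^2h^2(h-1)\,n}{C^2}\le\frac12 .$$
So (5) holds, and (6) gives regret at least $\alpha n/32=\varepsilon hn/128$ in one of the environments. Since $h\ge\max\{1,x/2\}$, this is at least a constant times
$$\varepsilon n+\min\{n,(\varepsilon C^2n^2)^{1/3}\}.$$
Together with Appendix A.2, this proves (b). ∎

### B.2 The upper bound in part (a)

Condition on $\mathcal F_0$ and fix an action, so that the $X_t$ are independent Bernoulli variables. Fix $t$ and a level $j$. Write $p=p_t>0$, $B=B_j$ and
$$\delta=2\varepsilon B=4L^3\varepsilon c\le\frac1{16L^2}.$$
The $2L$ objects $G_l,P_l$ use disjoint sets of rounds, so they are independent of each other and of $\mathcal F_t$. We denote means by bars.

Within $B$ rounds of $t$, all probabilities lie in $[p/(1+\delta),\,p(1+\delta)]$. Lemma 4 gives
$$p\bar G_l\le1+\delta,\qquad p\,\mathbb EG_l^2\le2(1+\delta)\bar G_l,\qquad p\bar G_l\ge\tfrac12\ \text{ if }pc\ge1.\tag{7}$$
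The estimate $\widehat p_{l,i}$ uses only rounds within $2^{-i}B$ of $t$, so $|\mathbb E\widehat p_{l,i}-p|\le2^{-i}\delta p$. Since $m\le L-1$, it follows that
$$|\bar P_l(1)-p|\le2^{-m}\delta p,\qquad|\bar P_l(z)-p|\le3L\delta p\quad\text{for complex }|z|\le2.\tag{8}$$

**The mean.** By independence, $\bar F(z)=\sum_l\bar G_l\prod_{k<l}(1-\bar G_k\bar P_k(z))$. Let $F_*$ be the same expression with each $\bar P_k(z)$ replaced by $p$. Telescoping gives
$$pF_*=1-\prod_{l=1}^L(1-p\bar G_l).$$
If $pc\ge1$, every factor has modulus at most $1/2$ by (7), so $|pF_*-1|\le1/n$. If $pc<1$, every factor lies in $[0,1]$ because $G_l\le c$, so $pF_*\le1$.

Suppose $|\bar P_k(z)-p|\le\theta p$ for all $k$, where $\theta\le1/(2L)$. Then $1-\bar G_k\bar P_k(z)$ is within $2\theta$ of $1-p\bar G_k$, which has modulus at most one. Thus
$$p\,|\bar F(z)-F_*|\le2L\big((1+2\theta)^L-1\big)\le8L^2\theta .$$
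By (8), we may take $\theta=2^{-m}\delta$ at $z=1$ and $\theta=3L\delta$ on $|z|=2$. Cauchy's estimate on that circle gives $p|\bar F_i|\le24L^3\delta2^{-i}$ for $i\ge1$. For $S=F_0+\dots+F_m$, we obtain
$$p\,|\mathbb ES-F_*|\le p\,|\bar F(1)-F_*|+p\sum_{i>m}|\bar F_i|\le32L^3\delta2^{-m}=\beta_j-\frac1n .$$
Hence $p\,\mathbb ES\le1+\beta_j$ always, and $p\,\mathbb ES\ge1-\beta_j$ when $pc\ge1$. This proves (W1), and (W2) with $b_j=2\beta_j$.

**The second moment.** Now take $|z|=2^{-1/2}$. Let $d_i\in\mathbb R^M$ be the vector that averages the first $2^{-i}M$ coordinates. The vectors $d_0,\,d_1-d_0,\dots,d_m-d_{m-1}$ are orthogonal, with $|d_0|^2=1/M$ and $|d_i-d_{i-1}|^2=2^{i-1}/M$. As a linear form in independent indicators, $P_l(z)$ therefore has a coefficient vector of squared norm $(1+m/2)/M$. It follows that
$$\mathbb E|P_l(z)-\bar P_l(z)|^2\le\frac{(1+\delta)\,p}{cL}.$$
From (7) and $G_l\le c$ we get
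$$\|1-pG_l\|_2\le1+2\delta,\qquad\|G_l\|_2\le2\min\{c,1/p\},\qquad\mathbb EG_l^2\le\frac{2(1+\delta)c}p .$$
With (8), this gives $\|1-G_l\bar P_l(z)\|_2\le1+2\delta+6L\delta\le1+1/(2L)$. Consequently,
$$\mathbb E|1-G_lP_l(z)|^2=\|1-G_l\bar P_l(z)\|_2^2+\mathbb EG_l^2\;\mathbb E|P_l(z)-\bar P_l(z)|^2\le\Big(1+\frac1{2L}\Big)^2+\frac3L\le e^{4/L}.$$
Independence and Minkowski's inequality yield $\|F(z)\|_2\le2e^2L\min\{c,1/p\}$. By Cauchy–Schwarz and Parseval's identity on this circle,
$$\mathbb ES^2\le2^{m+1}\,\mathbb E\sum_i2^{-i}F_i^2\le8e^4L^22^m\min\{c,1/p\}^2.\tag{9}$$

To verify (W3), write $W_t=W_{t,j}(a)$ and $N_t=X_{s+1}+\dots+X_t$. Since $\sum_{t:X_t=1}1/N_t\le1+\ln B\le2L$, Cauchy–Schwarz gives
$$\Big(\sum_{t=s+1}^{s+B}X_t|W_t|\Big)^2\le2L\sum_{t=s+1}^{s+B}X_tN_tW_t^2 .$$
All these variables are independent of $\mathcal F_s$. The weight $W_t$ is independent of $X_tN_t$, and $\mathbb E[X_tN_t]\le p_t(1+2Bp_t)$. Moreover,
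$$p_t(1+2Bp_t)\min\{c,1/p_t\}^2\le c+2B\le3B .$$
By (9), the expectation in (W3) is at most $48e^4L^32^mB^2\le v_jB^2$. The sequence $v_j$ is nondecreasing because $m_j$ is.

**The regret.** Suppose $\varepsilon C_a\le1/(128L^5)$, and choose $c=2^j\in[C_a,2C_a)$. If $2L^3c>n$, the claimed bound is at least $n$. Otherwise level $j$ is present, and Lemma 3 gives
$$\mathbb E\,\mathcal R(e_a)\lesssim L^6\varepsilon cn\,2^{-m}+L^5\sqrt{2^mcn}.$$
By the choice of $m$,
$$\varepsilon cn\,2^{-m}\le2\varepsilon n+2(\varepsilon c^2n^2)^{1/3},\qquad\sqrt{2^mcn}\le\sqrt{cn}+(\varepsilon c^2n^2)^{1/3}.$$
Therefore $\mathbb E\,\mathcal R(e_a)\lesssim L^6\Psi(C_a)$. ∎
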